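\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\newcommand{\KDE}{\mathrm{KDE}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Near-Optimal Coresets for Adaptive Kernel Density Estimation\\ and the Geometric Median in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P\subset\R^d$ be a set of points, each with its own local bandwidth $r_p$. Its adaptive kernel density estimate at global bandwidth $h$ is
\[
\KDE_P^{\kappa,h}(x)=\frac1{\abs P}\sum_{p\in P}\kappa\Big(\frac{\norm{x-p}^2}{h^2r_p^2}\Big).
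\]
We construct, in randomized polynomial time, one equally weighted coreset with error $\eps$ for all $x$, all $h$ and all normalized continuous radial kernels that are positive definite in every dimension. A subset of size $\Ot(\sqrt d/\eps)$ suffices. If $\Ot(1/\eps)$ of the coreset points may lie outside $P$, size $\Ot(\eps^{-4/3})$ suffices in every dimension, while subsets can need $\Omega(\eps^{-2})$ points. Neither bound depends on the spread of the points or of the bandwidths. As a consequence, the geometric median has coresets of size $\Ot(\eps^{-4/3})$ with positive weights and points not restricted to $P$. The previous dimension-free bound was $\Ot(\eps^{-2})$. For $d\ge\eps^{-4/3}$ and nonnegative weights, we prove that $\Omega(\eps^{-4/3})$ points are necessary for both problems.
\end{abstract}

\section{Introduction}

A kernel density estimate (KDE) places a bump at every data point and averages the bumps. In practice the bumps often have different widths. The adaptive estimator \cite{BMP,Abr} gives a point $p$ the bandwidth $hr_p$, where $r_p>0$ reflects the local density and the global factor $h>0$ is tuned afterwards. This is the function $\KDE_P^{\kappa,h}$ above. The usual KDE is the case $r_p=1$. Our point sets are multisets, and each point carries its local bandwidth.

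We consider the class $\mathcal K$ of profiles
\[
\kappa(t)=\int_{[0,\infty)}e^{-at}\,d\pi(a),\qquad \pi\text{ a probability measure}.
\]
By Schoenberg's theorem \cite{Scho}, these are exactly the continuous profiles with $\kappa(0)=1$ for which $\kappa(\norm{x-y}^2)$ is positive definite in every dimension. They include the Gaussian, Laplace, Mat\'ern and Cauchy kernels.

Tai \cite{Tai} showed that a Gaussian KDE with one fixed bandwidth in constant dimension is approximated within $\eps$ by a subset of size $O(1/\eps)$. He asked what happens for other kernels and in high dimension. In very high dimension, no subset improves on the $O(1/\eps^2)$ points of a random sample \cite{PT}. However, an algorithm that uses a coreset usually needs only that it is a point set. This leads to the following problem.
\begin{flushleft}
\emph{Given $P\subset\R^d$ and $\eps>0$, find a small set $Q\subset\R^d$, with local bandwidths, such that
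\[
\abs{\KDE_P^{\kappa,h}(x)-\KDE_Q^{\kappa,h}(x)}\le\eps\qquad\text{for all }x\in\R^d,\ h>0,\ \kappa\in\mathcal K .
\]
Can $\abs Q$ be polynomially smaller than $1/\eps^2$ in every dimension?}
\end{flushleft}
We call such a $Q$ a \emph{universal $\eps$-coreset}.

Having all bandwidths at once lets us go beyond density estimation. An \emph{$\eps$-coreset for the geometric median} of $P$ consists of points $q_j\in\R^d$ and weights $\omega_j\ge0$ such that
\[
\sum_j\omega_j\norm{x-q_j}\in(1\pm\eps)\,\frac1{\abs P}\sum_{p\in P}\norm{x-p}\qquad\text{for all }x\in\R^d .
\]
We show that both problems have the optimal dimension-free exponent $4/3$.

\subsection{Known results}

Table \ref{tbl} lists the closest bounds. The notation $\Ot$ hides a fixed power of $\log(1/\eps)$, or of $\log(d/\eps)$ in bounds that involve $d$.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|l|}
\hline
Paper & Coreset size & Setting\\ \hline
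\multicolumn{3}{|l|}{One kernel and one bandwidth}\\ \hline
Lopez-Paz et al.\ \cite{LP} & $O(1/\eps^2)$ & any $d$\\
Phillips and Tai \cite{PT} & $O(\sqrt{d\log(1/\eps)}/\eps)$ & any $d$\\
Tai \cite{Tai} & $O(1/\eps)$ & Gaussian, constant $d$\\
Bozzai and Rothvoss \cite{BR} & $O(\sqrt{\log\log(1/\eps)}/\eps)$ & Laplace, constant $d$\\
Phillips and Tai \cite{PT} & $\Omega(\min\{\sqrt d/\eps,1/\eps^2\})$ & weighted subsets\\ \hline
\multicolumn{3}{|l|}{Geometric median}\\ \hline
Cohen-Addad et al.\ \cite{CSS} & $\Ot(1/\eps^2)$ & any $d$\\
Huang et al.\ \cite{HHHW} & $\Ot(\sqrt d/\eps)$ & any $d$\\
Afshani and Schwiegelshohn \cite{AS} & $\widetilde\Theta(\eps^{-d/(d+1)})$ & constant $d$\\ \hline
\multicolumn{3}{|l|}{This paper}\\ \hline
Universal coreset & $\Ot(\sqrt d/\eps)$ & subsets, any $d$\\
Universal coreset, geometric median & $\Ot(\eps^{-4/3})$ & arbitrary points, any $d$\\
Universal coreset, geometric median & $\Omega(\eps^{-4/3})$ & weights $\ge0$, $d\ge\eps^{-4/3}$\\ \hline
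\end{tabular}
\caption{Coreset sizes.}\label{tbl}
\end{table}

Joshi et al.\ \cite{JKPV} reduced KDE coresets to $\eps$-approximations of the super-level sets of the kernel. This approach can handle varying bandwidths, but its exponent tends to $2$ as $d$ grows. The near-linear bounds of \cite{PT,KL,Tai,BR} apply vector balancing in the feature space of one kernel. When bandwidths vary, no such common feature space is given.

The lower bound of Phillips and Tai uses the vertices of simplices and applies to subsets. For $k$-median, Cohen-Addad et al.\ \cite{CLSS} proved a lower bound of $\Omega(k/\eps^2)$ on an orthonormal basis. For $k=1$, that instance becomes easy once new points are allowed (see Section \ref{sec:overview}).

\subsection{Related works}

Several of our tools come from earlier work. The factorization norm $\gamma_2$ was related to discrepancy in \cite{MNT} and applied to KDEs in \cite{PT}. Charikar, Kapralov and Waingarten \cite{CKW} combined it with a decomposition by scales to build data structures for smooth kernels. Sohler and Woodruff \cite{SW} obtained dimension-free median coresets by replacing each point with its projection to a subspace and its distance from that subspace. We begin with a decomposition of the same kind, and then correct its first-order error. Lemma \ref{lem:tame} combines stereographic centering, as in sphere separators \cite{MTTV}, with a recursion on connected components, as in \cite{HP}. Lemma \ref{lem:product} is a chaining argument in the style of Rudelson and Vershynin \cite{RV}.

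\subsection{Our result}

Running times count real arithmetic operations, elementary functions and exact linear algebra. Throughout, $0<\eps<1/2$.

\begin{theorem}\label{thm:main}
Let $P\subset\R^d$ be finite, with arbitrary positive local bandwidths. Each of the following can be constructed in polynomial time with probability at least $9/10$.
\begin{enumerate}
\item[(a)] A universal $\eps$-coreset $Q\subset P$ of size $\Ot(\sqrt d/\eps)$.
\item[(b)] A universal $\eps$-coreset $Q\subset\R^d$ of size $\Ot(\eps^{-4/3})$. It is obtained from a subset of $P$ by moving $\Ot(1/\eps)$ points and keeping their local bandwidths.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:median}
Every finite $P\subset\R^d$ has an $\eps$-coreset for the geometric median with $\Ot(\eps^{-4/3})$ points, not necessarily in $P$. It can be constructed in polynomial time with probability at least $9/10$.
\end{theorem}

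By \cite{PT}, Theorem \ref{thm:main}(a) is optimal among subsets up to logarithmic factors when $d\le1/\eps^2$. The exponent $4/3$ is optimal even for one kernel and one bandwidth.

\begin{theorem}\label{thm:lower}
Let $\eps$ be sufficiently small and $d\ge\eps^{-4/3}$. For each property below there is a finite $P\subset\R^d$ such that any points $q_1,\dots,q_k\in\R^d$ and weights $\omega_j\ge0$ with that property have $k=\Omega(\eps^{-4/3})$.
\begin{enumerate}
\item[(a)] For some $a_1,\dots,a_k>0$, the function $\sum_j\omega_je^{-a_j\norm{x-q_j}^2}$ is uniformly within $\eps$ of $\frac1{\abs P}\sum_pe^{-\norm{x-p}^2}$.
\item[(b)] We have $\sum_j\omega_j=1$, and $\sum_j\omega_j\kappa(\norm{x-q_j}^2)$ is uniformly within $\eps$ of $\frac1{\abs P}\sum_p\kappa(\norm{x-p}^2)$. Here $\kappa\in\mathcal K$ is fixed, its measure $\pi$ has a density, and the constants depend on $\kappa$.
\item[(c)] The weighted points form an $\eps$-coreset for the geometric median of $P$.
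\end{enumerate}
\end{theorem}

Case (b) covers the Laplace, Mat\'ern and Cauchy kernels.

\section{Preliminaries}

Since every kernel in $\mathcal K$ is an average of Gaussians, it suffices to prove Theorem \ref{thm:main} for Gaussians. Let $P=\{p_1,\dots,p_n\}$ have local bandwidths $r_1\le\dots\le r_n$. A \emph{query} is a pair $(x,a)$ with $x\in\R^d$ and $a>0$. It defines the vector $K\in\R^n$ with
\[
K_i=e^{-a_i\norm{x-p_i}^2},\qquad a_i=a/r_i^2 .
\]
We assume that $n$ exceeds an absolute constant and write $L=\log n$. In bounds involving $n$, the notation $\Ot$ hides an absolute power of $L$. For matrices, $\norm\cdot$ is the operator norm.

A family $\mathcal A\subset\R^n$ has \emph{cost} at most $\Gamma$ if there are vectors $f_1,\dots,f_n$ of norm at most $1$, called \emph{features}, such that every member of $\mathcal A$ equals $(\inner v{f_i})_i$ for some $\norm v\le\Gamma$. This is the $\gamma_2$ norm. The family is \emph{tame} if it has cost $\Ot(1)$ with features computable in polynomial time. Features can be stored as a Gram matrix and realized in $\R^n$. We use the following standard rules.
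\begin{itemize}
\item Costs add under sums (concatenate rescaled features) and multiply under entrywise products (tensor the features). Taking averages does not increase the cost.
\item A union of families supported on disjoint sets of indices costs the maximum of their costs.
\item The Euclidean unit ball has cost $1$. So do the rows of a positive definite kernel with unit diagonal. A single vector $\alpha$ has cost $\norm\alpha_\infty$.
\item The indicators of the initial segments of a fixed order have cost $O(L)$ (use dyadic intervals).
\end{itemize}
An \emph{$\eta$-net} of $\mathcal A$ is a subset of $\mathcal A$ within $\ell_\infty$-distance $\eta$ of every member. A \emph{net} is an $O(1/n)$-net. To construct nets, we use that $N$ affine functions on $\R^D$ have at most $(2N+1)^D$ sign patterns.

A random vector $X$ is \emph{subgaussian} if $\Pr[\abs{\inner vX}>t]\le Ce^{-t^2/C}$ for all unit $v$ and all $t>0$, where $C$ is an absolute constant. We need the constructive form of Banaszczyk's theorem \cite{Ban} and four classical estimates.

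\begin{theorem}[Gram--Schmidt walk \cite{BDGL}]\label{thm:gs}
Given vectors $f_1,\dots,f_n$ of norm at most $1$, one can sample $\sigma\in\{\pm1\}^n$ in polynomial time so that $\sum_i\sigma_if_i$ is subgaussian.
\end{theorem}

\begin{theorem}[Dual Sudakov inequality \cite{PTJ}]\label{thm:sud}
A family in $\R^n$ of cost $1$ has an $\eta$-net of size $\exp(O(L/\eta^2))$ for every $0<\eta\le1$.
\end{theorem}

\begin{theorem}[Matrix Bernstein inequality \cite{Tro}]\label{thm:bern}
Suppose $\sum_{i\le n}f_if_i^T\preceq I$ and $\norm{f_i}^2\le1/m$. Let $S$ contain each index independently with probability $\gamma$. Then $\norm{\sum_{i\in S}f_if_i^T-\gamma\sum_if_if_i^T}\le\gamma/8$ with probability $1-2ne^{-\Omega(\gamma m)}$.
\end{theorem}

\begin{theorem}[Chebyshev interpolation {\cite[Theorems 8.2 and 15.2]{Tre}}]\label{thm:cheb}
For $J\ge2$, the Chebyshev points $t_0,\dots,t_J\in[1,2]$ and their Lagrange polynomials $\ell_j$ satisfy, for all $t\in[1,2]$ and $s\ge0$,
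\[
\Big\lvert e^{-ts}-\sum_j\ell_j(t)e^{-t_js}\Big\rvert\le2\cdot3^{-J},\qquad\sum_j\abs{\ell_j(t)}=O(\log J).
\]
\end{theorem}
The first bound is uniform in $s$ because $\abs{e^{-ts}}\le1$ for $\operatorname{Re}t\ge0$.

\begin{theorem}[Markov's inequality]\label{thm:markov}
A polynomial $f$ of degree $J$ satisfies $\max_{[0,1]}\abs{f'}\le2J^2\max_{[0,1]}\abs f$.
\end{theorem}

\section{Proof overview}\label{sec:overview}

We halve the point set repeatedly. If each halving changes the unnormalized sum $\sum_iK_i$ by $\Ot(n^{1/4})$, we can continue until $n^{-3/4}\approx\eps$.

\subparagraph{Why subsets fail}
Let $P$ be an orthonormal basis. Every coloring leaves a signed sum of length $\sqrt n$, and a query in that direction detects it. Only the linear term of the kernel's Taylor expansion is responsible, because $\sum_i\inner u{p_i}^2\le1$ for every unit $u$. The linear term can be cancelled by new points. For example, $O(1/\eps)$ antipodal pairs $\pm e_i$ approximate a basis of size $1/\eps^2$ with error $O(\eps)$, both for the KDE and for the median.

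\subparagraph{Splitting the space}
In general, we find a subspace $V$ of dimension about $m$ such that the directions $\theta_i$ from $V$ to the points satisfy $\sum_i\inner u{\theta_i}^2\le n/m$. Let $u$ be the direction from $V$ to the query. We expand $K_i$ in powers of $\inner u{\theta_i}$. The constant term depends on about $m$ parameters, so a coloring makes its error $\Ot(\sqrt m)$. The terms of order two and higher have error $\Ot(\sqrt{n/m})$ under the same coloring. The two errors balance at $m=\sqrt n$.

\subparagraph{Cancelling the linear term}
We choose about $n^{3/4}$ of the retained points and rotate each one around $V$. A rotation preserves the constant term, for every bandwidth. The new directions are found by ridge regression so that they cancel the linear term. The moved points are sparse enough that their higher-order terms can be bounded without any cancellation.

\subparagraph{All bandwidths at once}
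Varying bandwidths cause two difficulties. First, the coloring and the regression need a common feature space. Adaptive Gaussians keep their form under M\"obius maps, and this lets us construct one recursively. Second, one subspace cannot be fitted to every small cluster, and a move that is small at one scale is large at a finer one. We show that each query has an exceptional set of fewer than $\sqrt n$ points, outside which the expansion is valid. Such a set has discrepancy $\Ot(n^{1/4})$ and contains only $O(n^{1/4})$ moved points.

\subparagraph{The lower bound}
We place points in the cells of a $\sqrt n\times\sqrt n$ grid and record each row and column twice, once by a basis vector and once by a short label. Nonnegative weights force the two records of a coreset point to agree approximately. An algebraic identity then cancels the first-order effect of any disagreement. The coreset therefore behaves like a subset, and a counting argument applies.

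\section{Proofs}

We state the steps here and prove the lemmas in Appendix \ref{app}. In Sections \ref{sec:useful}--\ref{sec:full}, $m=\lceil\sqrt n\rceil$.

\subsection{Useful lemmas}\label{sec:useful}

The first lemma takes the place of positive definiteness.

\begin{lemma}\label{lem:tame}
For any $n$ points in any dimension, with any local bandwidths, the family of the vectors $K$ over all queries is tame.
\end{lemma}

The next two lemmas bound discrepancy. One needs a small net, and the other needs a product of two short vectors.

\begin{lemma}\label{lem:color}
Given a tame family $\mathcal A$ with a net of size $e^H$, where $H\ge1$, one can sample a subgaussian $\sigma\in\{\pm1\}^n$ in polynomial time such that $\sup_{\alpha\in\mathcal A}\abs{\inner\sigma\alpha}=\Ot(\sqrt H)$ with probability $1-n^{-3}$.
\end{lemma}

\begin{lemma}\label{lem:product}
Let $\sigma\in\{\pm1\}^n$ be subgaussian. Let $\mathcal A,\mathcal B$ be fixed families of cost $1$ whose members have Euclidean norm at most $R$, where $R\ge1$. With probability $1-n^{-3}$,
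\[
\sup_{\alpha\in\mathcal A,\,\beta\in\mathcal B}\Big\lvert\sum_i\sigma_i\alpha_i\beta_i\Big\rvert=O(RL^{3/2}).
\]
By rescaling, the bound is $\Ot(R)$ for tame families.
\end{lemma}

\subsection{Splitting step}\label{sec:split}

For $i\ge m$, let $R_i$ be the $m$-th smallest of the distances $\norm{p_j-p_i}$ with $j\le i$. For $i<m$, let $R_i=0$. Define
\[
N_i=\{j\le i:\norm{p_j-p_i}<R_i\},\qquad\eta_i=R_i/n .
\]
Then $\abs{N_i}<m$ and $N_1=\emptyset$. Given a subspace $V$, write $p_i=y_i+z_i$ with $y_i\in V$ and $z_i\in V^\perp$, and set
\[
\rho_i=\sqrt{\norm{z_i}^2+\eta_i^2},\qquad\theta_i=z_i/\rho_i\quad(\theta_i=0\text{ if }\rho_i=0).
\]

\begin{lemma}\label{lem:subspace}
One can compute in polynomial time a subspace $V$ of dimension $O(mL)$ such that $\norm{z_i}\le R_i$ for all $i$, $\sum_i\theta_i\theta_i^T\preceq mI$, and either $V=\R^d$ or $\dim V^\perp\ge2m$.
\end{lemma}

We fix this $V$.

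\begin{lemma}\label{lem:expand}
Each query determines a vector $u\in V^\perp$ with $\norm u\le1$, a set $N\in\{N_1,\dots,N_n\}$ and vectors $G,w,F,E\in\R^n$ such that the following hold with $c_i=\inner u{\theta_i}$.
\begin{enumerate}
\item[(i)] $K_i=G_i+w_ic_i+c_i^2F_i+E_i$, and $E_i=O(1/n)$ for $i\notin N$.
\item[(ii)] For any unit $\theta\in V^\perp$, moving $p_i$ to $y_i+\rho_i\theta$ changes $K_i$ by
\[
w_i\inner u{\theta-\theta_i}+O\big(\inner u\theta^2+c_i^2+1/n+\one_N(i)\big).
\]
\item[(iii)] Each of $G,w,F,E$ ranges over a tame family. The families of $G$ and $w$ have nets of size $\exp(\Ot(m))$.
\end{enumerate}
\end{lemma}

\subsection{Moving step}\label{sec:move}

\begin{lemma}\label{lem:move}
Let $\sigma\in\{\pm1\}^n$ be subgaussian. With probability $1-O(1/n)$, one can compute in polynomial time a set $S\subset\{i:\sigma_i=1\}$ and unit vectors $\theta'_i\in V^\perp$, $i\in S$, such that
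\begin{enumerate}
\item[(i)] $\abs S\le2n^{3/4}$, and $\abs{S\cap N_j}\le2\sqrt m$ for all $j$;
\item[(ii)] $\norm{\sum_{i\in S}(\theta_i\theta_i^T+\theta'_i\theta_i'^T)}=\Ot(\sqrt m)$;
\item[(iii)] $\norm{\sum_i\sigma_iw_i\theta_i+2\sum_{i\in S}w_i(\theta'_i-\theta_i)}=\Ot(\sqrt m)$ for every query.
\end{enumerate}
\end{lemma}

\subsection{Full algorithm}\label{sec:full}

\begin{algorithm}[h]
\caption{One halving round}\label{alg}
{\bf input}: $n$ points with local bandwidths, some possibly moved in earlier rounds
\begin{algorithmic}[1]
\STATE compute $V$ by Lemma \ref{lem:subspace}
\STATE sample $\sigma$ by Lemma \ref{lem:color}, applied to the family of the vectors $G$
\STATE negate $\sigma$ if more than half of the previously moved points have color $+1$ \label{line:flip}
\STATE compute $S$ and the directions $\theta'_i$ by Lemma \ref{lem:move}
\STATE keep the points of color $+1$, and move $p_i$ to $y_i+\rho_i\theta'_i$ for each $i\in S$ \label{line:move}
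\STATE delete points, or restore discarded ones, until $\lceil n/2\rceil$ remain, and \textbf{return} them
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:halve}
With probability $1-O(1/n)$, Algorithm \ref{alg} returns a universal $\Ot(n^{-3/4})$-coreset of its input.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (b), run Algorithm \ref{alg} until at most $k$ points remain. The errors and the failure probabilities are dominated by those of the last round. Their sums are $k^{-3/4}\log^{O(1)}k$ and $O(1/k)$, so some $k=\Ot(\eps^{-4/3})$ works. By line \ref{line:flip}, a round on $n$ points increases the fraction of moved points by $O(n^{-1/4})$. Hence $O(k^{3/4})=\Ot(1/\eps)$ points of the output have been moved.

For (a), note that $\log K_i$ is linear in $(a,ax,a\norm x^2)$. The signs of $\log K_i-\log(j/n)$, for $i,j\in[n]$, determine $K$ within $1/n$. So the family of the vectors $K$ has a net of size $n^{O(d)}$. Lemmas \ref{lem:tame} and \ref{lem:color} give a coloring with $\abs{\inner\sigma K}=\Ot(\sqrt d)$ for all queries. Letting $a\to0$ gives $\abs{\sum_i\sigma_i}=\Ot(\sqrt d)$. Keeping one color class and adjusting its size to $\lceil n/2\rceil$ therefore causes error $\Ot(\sqrt d/n)$. Iterate as before.
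\end{proof}

A moved point has squared norm $\norm{p_i}^2+\eta_i^2$. If $\Lambda=\max_j\norm{p_j}/r_j$, then $R_i\le2\Lambda r_i$. So a round multiplies $\Lambda$ by at most $\sqrt{1+4/n^2}$, and all rounds together multiply it by at most $2$. We use this for the median, where local bandwidths take care of distant points.

\begin{proof}[Proof of Theorem \ref{thm:median}]
Let $f(x)=\frac1{\abs P}\sum_p\norm{x-p}$. We may assume that the points do not all coincide. Put the origin at the point of $P$ that minimizes $f$, and scale so that $f(0)=1$. The triangle inequality gives $f(x)\ge\max\{1/2,\norm x-1\}$. Hence $\Delta=\norm x+2$ is at most $7f(x)$.

Let $r_p=1+\lfloor\norm p\rfloor$, and let $P'$ contain $r_p$ copies of each $p$, all with local bandwidth $r_p$. Then $\abs{P'}\le2\abs P$ and $\abs Pf(x)=\sum_{p\in P'}\norm{x-p}/r_p$. Apply Theorem \ref{thm:main}(b) to $P'$ to obtain $Q$. For every point $p$ of $P'$ or $Q$ we have $\norm p\le2r_p$, so $s_p=\norm{x-p}/(\Delta r_p)\le1$. The function
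\[
D(b)=\frac1{\abs{P'}}\sum_{p\in P'}e^{-bs_p^2}-\frac1{\abs Q}\sum_{q\in Q}e^{-bs_q^2}
\]
satisfies $D(0)=0$ and $\abs{D(b)}\le\eps$ for all $b\ge0$. On $[0,1]$, it is within $\eps b$ of its Taylor polynomial of degree $J=O(\log(1/\eps))$. Theorem \ref{thm:markov} then gives $\abs{D(b)}=O(J^2\eps b)$ on $[0,1]$. Since $s=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-bs^2})b^{-3/2}\,db$, the averages of $s_p$ over $P'$ and $Q$ differ by $O(J^2\eps)$.

So the weights $\omega_q=\abs{P'}/(\abs P\abs Qr_q)$ approximate $f(x)$ within $O(J^2\eps\Delta)=O(J^2\eps)f(x)$. Decreasing $\eps$ by a factor $O(\log^2(1/\eps))$ completes the proof.
\end{proof}

\subsection{Lower bound}\label{sec:lower}

Let $t$ be a large even integer, $m=t^2$ and $n=m^2$. Write a point of $\R^{2m+4t}$ as $q=(U,W,A_1,A_2,A_3,A_4)$, where $U,W$ are indexed by $[t]^2$ and each $A_s$ by $[t]$. For a \emph{cell} $(\alpha,\beta)$, with $\alpha=(i,j)$ and $\beta=(i',j')$ in $[t]^2$, let
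\[
p_{\alpha\beta}=(e_\alpha,e_\beta,e_i,e_j,e_{i'},e_{j'}).
\]
For a sign matrix $\xi\in\{\pm1\}^{m\times m}$, let $P_\xi=\{p_{\alpha\beta}:\xi_{\alpha\beta}=1\}$, and let $\mu_\xi$ be the uniform probability measure on $P_\xi$.

A \emph{simple form} is a coordinate of $q$, or one of $m^{-1/2}\inner vU$ and $m^{-1/2}\inner vW$ with $v\in\{\pm1\}^m$. At each $p_{\alpha\beta}$, its value is within $m^{-1/2}$ of $\{0,1\}$. A \emph{simple monomial} is a monomial of degree at most $8$ in three orthonormal simple forms. The constant $1$ is included.

\begin{lemma}\label{lem:moments}
Let $d\ge n$ and $P=P_\xi\subset\R^{2m+4t}\subset\R^d$. Suppose $k\le n/100$ weighted points have one of the properties in Theorem \ref{thm:lower}. Then there is a nonnegative combination $\nu$ of $k$ point masses in $\R^{2m+4t}$, where a point $q$ has mass at most $C_0e^{-\norm q}$, such that
\[
\Big\lvert\int f\,d\nu-\int f\,d\mu_\xi\Big\rvert\le C_0(\eps+m^{-2})\qquad\text{for every simple monomial }f.
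\]
The constant $C_0\ge1$ depends at most on $\kappa$.
\end{lemma}

\begin{lemma}\label{lem:core}
There is an absolute constant $0<c_0<1$ with the following property. For every $C_0$ and all large even $t$, there is a sign matrix $\xi$ with $\abs{P_\xi}=n/2$ such that no nonnegative combination of at most $n/100$ point masses, each at most $C_0e^{-\norm q}$, agrees with $\mu_\xi$ on all simple monomials within $c_0m^{-3/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take the largest even $t$ with $t^3\le c_0/(2C_0\eps)$. Then $n=\Theta(\eps^{-4/3})$ and $n\le d$. For small $\eps$ we have $C_0(\eps+m^{-2})\le c_0m^{-3/2}$. The two lemmas give $k>n/100$.
\end{proof}

\section{Conclusion and discussion}

With nonnegative weights, the optimal dimension-free coreset size is $\eps^{-4/3}$ up to logarithmic factors, both for adaptive KDEs and for the geometric median. For KDEs, one coreset serves all kernels in $\mathcal K$ and all global bandwidths. Our lower bound uses nonnegativity and says nothing about signed weights.

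We have not optimized the logarithmic factors. In Theorem \ref{thm:main}(a) they cannot all be removed, even on the line. To see this, take the points $M^{k-j}$ with local bandwidths $M^{-j}$, for $(j,k)$ in a large square grid. For $x=-M^{k'-j'}$ and $h=M^{k'+1/2}$, the Gaussian tends to $\one[j\le j',\,k\le k']$ as $M\to\infty$. A subset that is a universal coreset thus gives a planar point set with normalized discrepancy $O(\eps)$ for quadrants. By Schmidt's theorem \cite{Schm}, it has $\Omega(\eps^{-1}\log(1/\eps))$ points. We do not know whether Theorems \ref{thm:main}(b) and \ref{thm:median} need any logarithm, or how few moved points suffice for size $\Ot(\eps^{-4/3})$.

\appendix
\section{Omitted proofs}\label{app}

\subsection{Proofs in Section \ref{sec:useful}}

\begin{proof}[Proof of Lemma \ref{lem:tame}]
Put $\delta=1/(10n)$. We first treat separated points on a sphere.

\emph{Claim.} Fix at most $n$ unit vectors $v_i$ and numbers $\beta_i>0$. There is a tame family that contains, for every unit $u$ and every $\alpha\ge0$, a vector whose $i$-th entry is $\exp(-\alpha\beta_i\norm{u-v_i}^2)$ whenever $\norm{u-v_i}\ge\delta$.

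The Euclidean unit ball has cost $1$, so we may make an error $O(1/n)$ in each entry. Use Theorem \ref{thm:cheb} with $J=O(L)$ and error $n^{-2}$. Let $\mathcal G$ consist of the vectors $(e^{-b\norm{u-v_i}^2})_i$ with $n^{-2}\le b\le2n^3$. Interpolating on each dyadic range of $b$ expresses them through $O(L^2)$ fixed Gaussian kernels. Hence $\mathcal G$ is tame.

Let $l_i=\lfloor\log_2\beta_i\rfloor$. The indices with $\alpha2^{l_i}<n^{-2}$ form an initial segment in the order of the $\beta_i$, and their entries are $1-O(n^{-2})$. If $\alpha2^{l_i}>n^3$ and $\norm{u-v_i}\ge\delta$, the entry is at most $e^{-n/100}$. The remaining indices have $O(L)$ distinct values $l$ of $l_i$, and their entries are within $n^{-2}$ of
\[
\sum_l\sum_{j=0}^J\one[l_i=l]\cdot\ell_j(\beta_i2^{-l_i})\cdot e^{-\alpha2^lt_j\norm{u-v_i}^2}.
\]
This sum has $O(L^2)$ terms. In each term, the first factor is the indicator of one of several disjoint sets, the second is a fixed vector with entries $O(\log J)$, and the third lies in $\mathcal G$. This proves the claim.

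Keep $n$ fixed. We show that the cost of $K$ on an index set $A$ exceeds the worst cost on sets of size at most $\abs A/2$ by at most $\Ot(1)$. A single index has cost $1$, so the lemma follows after $O(L)$ levels.

Among the closed balls that are centered at a point of $A$ and contain more than $\abs A/2$ points of $A$, take a smallest one. Translate its center to the origin.

If its radius is $0$, the points at the origin have $K_i=\exp(-a\norm x^2/r_i^2)$. These entries are covered by the claim, with all $v_i$ equal and $u=-v_i$. Fewer than $\abs A/2$ indices remain.

Otherwise scale the radius to $1$. The map $\Pi(x)=(2x,\norm x^2-1)/(1+\norm x^2)$ takes values in the unit sphere and satisfies
\[
\norm{\Pi(x)-\Pi(p)}^2=\frac{4\norm{x-p}^2}{(1+\norm x^2)(1+\norm p^2)} .
\]
So $K_i=\exp(-\alpha\beta_i\norm{u-v_i}^2)$ with $u=\Pi(x)$, $v_i=\Pi(p_i)$, $\alpha=a(1+\norm x^2)/4$ and $\beta_i=(1+\norm{p_i}^2)/r_i^2$.

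Join $i,j\in A$ if $\norm{v_i-v_j}\le2\delta$. Each connected component has diameter at most $1/5$ on the sphere. Suppose that one has more than $\abs A/2$ indices. It then contains some $i$ with $\norm{p_i}\le1$. For every $j$ in it, $D=\norm{p_i-p_j}$ satisfies $4D^2\le\frac2{25}(1+(1+D)^2)$, which forces $D<1$. This contradicts the choice of the ball. Hence all components have size at most $\abs A/2$.

For any query, the indices with $\norm{u-v_i}<\delta$ lie in one component $A'$. Thus $K=K\one_{A'}+(\one_A-\one_{A'})f$ on $A$, where $f$ is given by the claim. The second term is tame. As the components are disjoint, the first term costs at most the largest cost on a component. The recursion has polynomial size and computes the features.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:color}]
Apply Theorem \ref{thm:gs} to the vectors $(f_i,e_i)/\sqrt2$, where the $f_i$ are the features of $\mathcal A$. The second block makes $\sigma$ subgaussian. The first block and a union bound give $\abs{\inner\sigma\alpha}=\Ot(\sqrt H)$ on the net. Passing to all of $\mathcal A$ adds $O(1)$.
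\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:product}]
For $1\le j\le J=\lceil\log_2n\rceil$, take $2^{-j}$-nets of both families from Theorem \ref{thm:sud}. Let $\alpha^j,\beta^j$ be the nearest net points to $\alpha,\beta$, and let $\alpha^0=\beta^0=0$. With entrywise products,
\[
\norm{\alpha^j\beta^j-\alpha^{j-1}\beta^{j-1}}\le R\big(\norm{\alpha^j-\alpha^{j-1}}_\infty+\norm{\beta^j-\beta^{j-1}}_\infty\big)\le6R\,2^{-j}.
\]
There are $\exp(O(4^jL))$ such differences at level $j$. With probability $1-n^{-4}$, all of them have inner product $O(R\sqrt L)$ with $\sigma$. Sum over the levels and use $\norm{\alpha\beta-\alpha^J\beta^J}_1\le2$.
\end{proof}

\subsection{Proofs in Section \ref{sec:split}}

\begin{proof}[Proof of Lemma \ref{lem:subspace}]
For $i\ge m$, the set $\{j\le i:\norm{p_j-p_i}\le R_i\}$ has at least $m$ elements. The greedy algorithm finds $O(nL/m)=O(mL)$ indices that meet all of these sets. Start with the span $V$ of these points and $p_1,\dots,p_m$. Then $\norm{z_i}\le R_i$, and this remains true as $V$ grows.

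While some unit $u\in V^\perp$ has $\sum_i\inner u{\theta_i}^2>m$, add $u$ to $V$ and update $z_i,\rho_i,\theta_i$. This multiplies $\rho_i^2$ by $1-\inner u{\theta_i}^2$. So it multiplies $\prod_{R_i>0}\rho_i^2$ by at most $e^{-m}$. Since $R_i^2/n^2\le\rho_i^2\le2R_i^2$ throughout, there are at most $n\log(2n^2)/m=O(mL)$ steps. If $\dim V^\perp<2m$ at the end, replace $V$ by $\R^d$, which makes all $\theta_i$ zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:expand}]
Write $x=y+z$ with $y\in V$ and $z\in V^\perp$. Let $u=z/\norm z$, or $u=0$ if $z=0$. Define
\[
G_i=e^{-a_i(\norm{x-y_i}^2+\rho_i^2)},\qquad H_i=e^{-a_i(\norm{x-p_i}^2+\eta_i^2)},\qquad b_i=2a_i\norm z\rho_i .
\]
Then $H_i=G_ie^{b_ic_i}$, and the kernel value at $y_i+\rho_i\theta$ is $G_ie^{b_i\inner u\theta}$. As $\norm{x-y_i}\ge\norm z$, we have $G_i\le e^{-b_i}$. The exponential series therefore gives
\begin{equation}\label{eq:taylor}
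\abs{G_ie^{b_ic}-G_i-b_iG_ic}\le c^2\qquad(\abs c\le1).
\end{equation}
Also $\norm{x-p_i}^2\le2\norm{x-y_i}^2+2\rho_i^2$, so
\begin{equation}\label{eq:small}
H_i\le K_i,\qquad G_i\le K_i^{1/2},\qquad b_iG_i\le G_i\log(1/G_i)\le G_i^{1/2}\le K_i^{1/4}.
\end{equation}
Let $B=72L$ and $\hat b_i=\min\{b_i,B^2/b_i\}$, with $\hat b_i=0$ if $b_i=0$. Put
\[
w_i=\hat b_iG_i,\qquad F_i=\hat b_i^2\int_0^1(1-s)\,G_i^{1-s}H_i^s\,ds,
\]
and define $E$ by the identity in (i).

\emph{The exceptional set.} Let $s_i=\sqrt{L/a_i}$, which is nondecreasing in $i$. Let
\[
I=\{i:K_i>n^{-4}\}=\{i:\norm{x-p_i}<2s_i\}.
\]
If some $j\in I$ has $R_j>4s_j$, take the largest such $j$ and set $N=N_j$. Otherwise set $N=N_1=\emptyset$. In the first case, every $i\in I$ with $i\le j$ has $\norm{p_i-p_j}<4s_j<R_j$, so it belongs to $N$. In both cases, $R_i\le4s_i$ for all $i\in I\setminus N$.

\emph{Parts (i) and (ii).} Let $i\in I\setminus N$. Then $\rho_i\le6s_i$ and $\norm z\le\norm{x-p_i}+\norm{z_i}\le6s_i$. Hence $b_i\le B$ and $\hat b_i=b_i$. Taylor's formula with integral remainder gives $H_i=G_i+w_ic_i+c_i^2F_i$. Moreover, $0\le K_i-H_i\le a_i\eta_i^2\le16L/n^2$.

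For $i\notin I$, the numbers $K_i,H_i,G_i,b_iG_i,w_i,F_i$ are all $O(1/n)$ by \eqref{eq:small}. This proves (i).

For $i\notin N$, we have now shown $K_i=H_i+O(1/n)$ and $w_i=b_iG_i+O(1/n)$. Part (ii) follows from \eqref{eq:taylor} with $c=c_i$ and $c=\inner u\theta$. For $i\in N$, it holds because $0\le w_i\le1$.

\emph{Part (iii).} Apply Lemma \ref{lem:tame} to the points $(y_i,\rho_i)$ and to the points $(p_i,\eta_i)$ in $\R^{d+1}$, with the query $(x,0)$. It shows that $G$, $H$ and their positive powers range over tame families. Next, $b_i=\alpha\beta_i$, where $\alpha=2a\norm z$ depends only on the query and $\beta_i=\rho_i/r_i^2$ does not depend on it. When $b_i>0$,
\[
\hat b_i=B\,e^{-\abs{\log\beta_i-\log(B/\alpha)}}.
\]
The kernel $e^{-\abs{s-s'}}$ on $\R$ is positive definite, so $\hat b$ has cost $B$. The vectors $c$ have cost $1$. The rules for products, averages and sums now show that $w$, $F$ and $E$ range over tame families.

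Finally, $\log G_i$ is linear in $(a,ay,a\norm x^2)$, and $\log b_i$ is affine in $\log\alpha$ when $b_i>0$. Compare each of $G_i$, $b_iG_i$ and $B^2G_i/b_i$ with each $j/n$, $j\in[n]$. These comparisons are signs of at most $3n^2$ affine functions of $\dim V+3$ parameters, and they determine $G$ and $w$ within $1/n$. Entries with $b_i=0$ have $w_i=0$. Taking one query for each pattern, and treating $z=0$ separately, gives nets of size $\exp(\Ot(m))$.
\end{proof}

\subsection{Proofs in Section \ref{sec:move}}

\begin{proof}[Proof of Lemma \ref{lem:move}]
If $V=\R^d$, take $S=\emptyset$. So assume $\dim V^\perp\ge2m$. Let $\psi_i\in\R^n$ be the features of the family of $w$. Thus $w_i=\inner v{\psi_i}$, where $v$ depends on the query and $\norm v=\Ot(1)$. Set
\[
\gamma=m^{-1/2},\qquad\lambda=C_1^2L^3m,\qquad M_0=\lambda I+\sum_i\psi_i\psi_i^T,\qquad\phi_i=M_0^{-1/2}\psi_i ,
\]
where $C_1\ge1$ is chosen below. Then $\sum_i\phi_i\phi_i^T\preceq I$ and $\norm{\phi_i}^2\le1/\lambda$.

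The features $\sqrt\lambda\,\phi_i$ and the features $\theta_i$ each define a family of cost $1$ and Euclidean radius at most $\sqrt\lambda$. By Lemma \ref{lem:product}, with constants independent of $C_1$,
\begin{equation}\label{eq:khin}
\Big\lVert\sum_i\sigma_i\phi_i\theta_i^T\Big\rVert=O(L^{3/2}),\qquad
\Big\lVert\sum_i\sigma_i\phi_i\phi_i^T\Big\rVert=O(L^{3/2}/\sqrt\lambda)\le\frac14 .
\end{equation}

\emph{Choosing $S$.} Put each $i$ with $\sigma_i=1$ into $S$ independently with probability $\gamma$. Apply Theorem \ref{thm:bern}, on these indices, to the scalars $1/\sqrt n$, the scalars $\one_{N_j}(i)/\sqrt m$, the vectors $\theta_i/\sqrt m$ and the vectors $\phi_i$. We obtain (i), the bound $\norm{\sum_S\theta_i\theta_i^T}\le2\gamma m=2/\gamma$ and, using \eqref{eq:khin},
\[
\sum_S\phi_i\phi_i^T\succeq\frac\gamma2\sum_i\phi_i\phi_i^T-\frac\gamma4I .
\]
Let $M=\gamma\lambda I+\sum_S\psi_i\psi_i^T$. Since $\lambda M_0^{-1}+\sum_i\phi_i\phi_i^T=I$, the last display gives $M\succeq\frac\gamma4M_0$.

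\emph{Regression.} Define
\[
T=\sum_{i\in S}\psi_i\theta_i^T-\frac12\sum_i\sigma_i\psi_i\theta_i^T,\qquad
\delta_i=T^TM^{-1}\psi_i\in V^\perp\quad(i\in S).
\]
We use $M\succeq\sum_S\psi_i\psi_i^T$ for the first sum in $T$ and $M\succeq\frac\gamma4M_0$ for the second. This gives
\[
\norm{M^{-1/2}T}\le\Big\lVert\sum_S\theta_i\theta_i^T\Big\rVert^{1/2}+\gamma^{-1/2}\Big\lVert\sum_i\sigma_i\phi_i\theta_i^T\Big\rVert\le C_1L^{3/2}\gamma^{-1/2}=\sqrt{\gamma\lambda},
\]
once $C_1$ is a large enough absolute constant. As $M\succeq\gamma\lambda I$, it follows that $\norm{\delta_i}\le1$ and
\begin{equation}\label{eq:ridge}
\Big\lVert\sum_S\delta_i\delta_i^T\Big\rVert\le\norm{T^TM^{-1}T}\le\gamma\lambda,\qquad
\Big\lVert T-\sum_S\psi_i\delta_i^T\Big\rVert=\norm{\gamma\lambda M^{-1}T}\le\gamma\lambda .
\end{equation}
Here $\gamma\lambda=\Ot(\sqrt m)$. Multiplying the second matrix by $2v^T$ proves (iii) with $\delta_i$ in place of $\theta'_i$.

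\emph{Restoring unit length.} Take $m$ mutually orthogonal two-dimensional subspaces of $V^\perp$, and let $Y$ be their sum. Assign the indices of $S$ to these planes evenly, so that each plane receives $O(\sqrt m)$ indices. In the plane of $i$, choose $g_i\perp\delta_i$ with $\norm{g_i}^2=1-\norm{\delta_i}^2$. Then $\norm{\sum_Sg_ig_i^T}=O(\sqrt m)$.

Consider the vectors $(w_i\inner{u'}{g_i})_{i\in S}$, extended by zero, over all queries and all $u'$ in the unit ball of $Y$. This family is tame. It has a net of size $\exp(\Ot(m))$, by Lemma \ref{lem:expand}(iii) and because $\dim Y=2m$. Lemma \ref{lem:color} gives signs $\tau_i$ such that $\norm{\sum_S\tau_iw_ig_i}=\Ot(\sqrt m)$ for all queries.

The unit vectors $\theta'_i=\delta_i+\tau_ig_i$ therefore satisfy (iii). They satisfy (ii) by \eqref{eq:ridge}, since $\theta'_i\theta_i'^T\preceq2\delta_i\delta_i^T+2g_ig_i^T$.
\end{proof}

\subsection{Proofs in Section \ref{sec:full}}

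\begin{proof}[Proof of Lemma \ref{lem:halve}]
Line \ref{line:flip} does not change any $\abs{\inner\sigma\alpha}$, so $\sigma$ remains subgaussian. With probability $1-O(1/n)$, the conclusions of Lemma \ref{lem:move} hold, and for all queries
\[
\Big\lvert\sum_i\sigma_iG_i\Big\rvert+\Big\lvert\sum_i\sigma_ic_i^2F_i\Big\rvert+\Big\lvert\sum_i\sigma_iE_i\Big\rvert=\Ot(\sqrt m).
\]
The first term is bounded by Lemma \ref{lem:color}. For the second, apply Lemma \ref{lem:product} to $c$ and $cF$. Both have Euclidean norm $\Ot(\sqrt m)$, since members of a tame family have entries $\Ot(1)$. For the third, the indices outside $N$ contribute $O(1)$. For the indices in $N$, apply Lemma \ref{lem:product} to $E\one_{N_j}$ and $\one_{N_j}$, once for each $j\in[n]$.

Let $K'_i$ be the kernel values after line \ref{line:move}. Then
\[
2\sum_{\sigma_i=1}K'_i-\sum_iK_i=\sum_i\sigma_iK_i+2\sum_{i\in S}(K'_i-K_i).
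\]
By Lemma \ref{lem:expand} and Lemma \ref{lem:move}(i) and (ii), the right-hand side equals
\[
\Big\langle u,\ \sum_i\sigma_iw_i\theta_i+2\sum_{i\in S}w_i(\theta'_i-\theta_i)\Big\rangle+\Ot(\sqrt m).
\]
By Lemma \ref{lem:move}(iii), this is $\Ot(\sqrt m)=\Ot(n^{1/4})$. Letting $a\to0$ shows that $\abs{\sum_i\sigma_i}=\Ot(n^{1/4})$. So the last line of the algorithm adds or deletes $\Ot(n^{1/4})$ points, each with kernel value in $[0,1]$. Dividing by $n$ proves the lemma.
\end{proof}

\subsection{Proofs in Section \ref{sec:lower}}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Write $\mu=\mu_\xi$. Since $d\ge n>2m+4t+k$, there is a unit vector $e$ orthogonal to $\R^{2m+4t}$ and to all $q_j$. We use the following observation. If $\nu\ge0$ and $\abs{f-g}\le\bar g$ pointwise, then
\begin{equation}\label{eq:sand}
\Big\lvert\int f\,d(\nu-\mu)\Big\rvert\le\Big\lvert\int g\,d(\nu-\mu)\Big\rvert+\Big\lvert\int\bar g\,d(\nu-\mu)\Big\rvert+2\int\bar g\,d\mu .
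\end{equation}

\emph{Case (a).} Let $R=32$. Let $\nu$ put mass $\omega_j\exp(R^2+6-a_j(R^2+\norm{q_j}^2))$ at the projection of $a_jq_j$ to $\R^{2m+4t}$. The query $x=q_j$ shows that $\omega_j\le2$. Since $R^2+\norm{q_j}^2\ge\norm{q_j}$, the masses obey the required bound. For $y\in\R^{2m+4t}$ with $\norm y\le R$, use the query $x=y+(R^2-\norm y^2)^{1/2}e$. All points of $P$ have squared norm $6$, so
\[
\Big\lvert\int e^{2\inner yq}\,d(\nu-\mu)(q)\Big\rvert\le e^{R^2+6}\eps .
\]

By Hermite interpolation, there is a polynomial $g_0(s)$ of degree at most $7$ in $e^s$ such that $g_0(s)-s$ vanishes to order $4$ at $0$ and $1$. Let $g_1(s)=(e^s-1)^4(e^{s-1}-1)^4\cosh(56s)$. For $l\le8$ and all real $s_1,\dots,s_l$,
\[
\Big\lvert\prod_js_j-\prod_jg_0(s_j)\Big\rvert\le C\sum_jg_1(s_j).
\]
On $[-2,2]^l$ this follows from $\abs{g_0(s)-s}=O(g_1(s))$. Elsewhere the left-hand side is $O(e^{56\max\abs{s_j}})$ and the sum on the right is $\Omega(e^{56\max\abs{s_j}})$.

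Substitute simple forms for the $s_j$. Both $\prod_jg_0(s_j)$ and $\sum_jg_1(s_j)$ become combinations of $O(1)$ functions $e^{2\inner yq}$, with $\norm y\le R$ and bounded coefficients. On $P$ we have $g_1(s_j)=O(m^{-2})$. Now \eqref{eq:sand} gives the lemma.

\emph{Case (b).} Let $\nu_0=\sum_j\omega_j\delta_{q_j}$. Fix three orthonormal simple forms. Map $q\in\R^d$ to $(s,\rho)\in\Omega=\R^3\times[0,\infty)$, where $s$ lists the values of the forms and $\rho=\norm q^2-\norm s^2$. Then $P$ is mapped within $O(m^{-1/2})$ of the finite set $Z=\{(s,6-\norm s^2):s\in\{0,1\}^3\}$.

Let $\mathcal T$ be the linear span of $1$ and the functions
\[
\kappa(\norm{y-s}^2+\rho+b),\qquad y\in\R^3,\ b>0 .
\]
Each of the latter is the kernel at the query with coordinates $y$ along the three forms and $\sqrt b$ along $e$. So every fixed $g\in\mathcal T$ has $\abs{\int g\,d(\nu_0-\mu)}=O(\eps)$.

Let $Z'$ be a union of small closed balls around the points of $Z$. Let $\mathcal X$ be the space of smooth functions on $\Omega$ that have a limit at infinity, with norm $\sup_\Omega\abs f+\norm f_{C^4(Z')}$. We claim that $\mathcal T$ is dense in $\mathcal X$.

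Let $\Phi$ be a continuous functional that vanishes on $\mathcal T$. By the Hahn--Banach and Riesz theorems, $\Phi$ is a finite measure on $\Omega\cup\{\infty\}$ plus derivatives of order at most $4$ of measures on $Z'$. For fixed $y$, the function $\Psi(a)=\Phi(e^{-a(\norm{y-s}^2+\rho)})$ is holomorphic for $\operatorname{Re}a>0$, and it is $O((1+a)^4)$ for real $a>0$. We have $\int e^{-ab}\Psi(a)\,d\pi(a)=0$ for all $b>0$. By uniqueness of the Laplace transform, $\Psi=0$ holds $\pi$-almost everywhere. As $\pi$ has a density, $\Psi$ vanishes identically.

Taking the Fourier transform in $y$, we find that the part of $\Phi$ on $\Omega$ annihilates $e^{\mathrm i\inner vs-a\rho}$ for all $v\in\R^3$ and $\operatorname{Re}a>0$. Let $\operatorname{Re}a\to0$. The Fourier transform of this part vanishes, so it is zero as a distribution. Hence $\Phi$ vanishes on the functions that tend to $0$ at infinity. Since also $\Phi(1)=0$, we get $\Phi=0$, which proves the claim.

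Fix a smooth, compactly supported $\chi\ge0$ with $\chi(6)=1$. For a monomial $\varphi$ of degree at most $8$, let $f=\chi(\norm s^2+\rho)\varphi(s)$. Fix $f_0\in\mathcal X$ that is positive off $Z$, equals $\operatorname{dist}(\cdot,Z)^4$ near $Z$, and equals $1$ outside a compact set.

An approximation from a dense subspace can also match finitely many continuous linear functionals exactly. So we can approximate $f$ and $f_0$ arbitrarily well by $g,\bar g\in\mathcal T$ with the same derivatives up to order $3$ on $Z$. By Taylor's theorem, sufficiently good approximations satisfy $\abs{f-g}\le f_0/2$ and $\abs{f_0-\bar g}\le f_0/2$ on $\Omega$. Thus $\abs{f-g}\le\bar g\le2f_0$, and $\int\bar g\,d\mu=O(m^{-2})$.

Only finitely many pairs $g,\bar g$ are needed, and they depend only on $\kappa$. Apply \eqref{eq:sand} to $\nu_0$, and let $\nu$ be the projection of $\chi(\norm q^2)\nu_0$ to $\R^{2m+4t}$. Its masses are bounded and lie in a bounded region, as required.

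\emph{Case (c).} Letting $x\to\infty$ gives $\abs{\sum_j\omega_j-1}\le\eps$. For fixed $y$ and $b$, the function $(\norm{y-s}^2+\rho+b)^{1/2}$ is the distance to a query of bounded norm. Its integrals under $\nu_0$ and $\mu$ therefore differ by $O(\eps)$. The profile
\[
\kappa(v)=\sqrt{v+1}-\sqrt v=\frac1{2\sqrt\pi}\int_0^\infty e^{-av}(1-e^{-a})a^{-3/2}\,da
\]
lies in $\mathcal K$, and its measure has a density. For this $\kappa$, every fixed $g\in\mathcal T$ again has error $O(\eps)$. The proof of case (b) applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:core}]
Let $\Xi$ be the set of $m\times m$ sign matrices with entry sum $0$ and operator norm at most $C_*\sqrt m$. A random sign matrix has sum $0$ with probability at least $1/(n+1)$. For a suitable absolute $C_*$, it violates the norm bound with probability at most $2e^{-m}$. Hence $\abs\Xi\ge2^n/(2n+2)$.

Let $\delta=c_0m^{-3/2}$. Suppose that every $\xi\in\Xi$ has a measure $\nu$ of the kind excluded in the lemma. Fix $\xi$ and $\nu$ for now.

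\emph{The two records agree.} Define $\hat U_{(i,j)}=A_1(i)^2A_2(j)^2$ and $\hat W_{(i,j)}=A_3(i)^2A_4(j)^2$. The polynomial $(U_\alpha-\hat U_\alpha)^2$ vanishes on $P_\xi$. It is a combination of simple monomials with coefficients $1,-2,1$. Hence
\[
\int\norm{U-\hat U}^2\,d\nu\le4m\delta,\qquad\text{and likewise}\qquad\int\norm{W-\hat W}^2\,d\nu\le4m\delta .
\]

\emph{First-order cancellation.} For $\zeta\in\Xi$ we have the identity
\[
\hat U^T\zeta\hat W=U^T\zeta\hat W+\hat U^T\zeta W-U^T\zeta W+(U-\hat U)^T\zeta(W-\hat W).
\]
Each of the first three terms on the right is $\sqrt m$ times a sum of $m$ simple monomials. Its integrals under $\nu$ and $\mu_\xi$ differ by at most $m^{3/2}\delta=c_0$. The last term vanishes on $P_\xi$. By Cauchy--Schwarz, its integral under $\nu$ is at most $C_*\sqrt m\cdot4m\delta=4C_*c_0$ in absolute value. The left-hand side equals $\zeta_{\alpha\beta}$ at $p_{\alpha\beta}$, and the entries of $\zeta$ sum to $0$. Therefore
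\begin{equation}\label{eq:corr}
\Big\lvert\int\hat U^T\zeta\hat W\,d\nu-\frac{\inner\zeta\xi}n\Big\rvert\le(3+4C_*)c_0 .
\end{equation}
Choose $c_0$ so that the right-hand side is $1/10$.

\emph{Rounding to cells.} Assign each point $q$ of $\nu$ to a cell that maximizes $\hat U_\alpha\hat W_\beta$. Let $D_s=\norm{A_s}^2-\norm{A_s}_\infty^2$. The sum of $\hat U_\alpha\hat W_\beta$ over all other cells is
\[
\prod_{s=1}^4\norm{A_s}^2-\prod_{s=1}^4\norm{A_s}_\infty^2\le\norm q^6\sum_{s=1}^4D_s .
\]
We have $D_s^2\le\sum_{i\ne j}A_s(i)^2A_s(j)^2$. This is a sum of fewer than $m$ simple monomials that vanish on $P_\xi$, so $\int D_s^2\,d\nu\le m\delta\le1/t$. The total mass of $\nu$ is at most $2$. Splitting at $\norm q=2\log n$ and using the bound on the masses gives $\int\norm q^{12}\,d\nu=O(\log^{12}n)$. By Cauchy--Schwarz, the other cells contribute $O(t^{-1/2}\log^6t)$ to the integral in \eqref{eq:corr}. This is at most $1/10$ for large $t$.

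Let $X_\xi$ be the matrix whose $(\alpha,\beta)$ entry is the integral of $\hat U_\alpha\hat W_\beta$ over the points assigned to that cell. It has at most $n/100$ nonzero entries, and
\begin{equation}\label{eq:sparse}
\abs{\inner\zeta{X_\xi}-\inner\zeta\xi/n}\le1/5\qquad\text{for all }\zeta,\xi\in\Xi .
\end{equation}

\emph{Counting.} Group the matrices $\xi\in\Xi$ by the support of $X_\xi$ together with the signs of $\xi$ on that support. There are at most $\sum_{j\le n/100}\binom nj2^j\le2^{0.1n}$ groups. So some group has more than $2^{0.85n}$ members. A Hamming ball of radius $n/4$ has at most $2^{0.82n}$ members. Hence this group contains $\xi$ and $\xi'$ that differ in more than $n/4$ entries.

These two matrices agree on the support of $X_\xi$, so $\inner\xi{X_\xi}=\inner{\xi'}{X_\xi}$. By \eqref{eq:sparse}, $\inner{\xi-\xi'}\xi/n\le2/5$. But $\inner{\xi-\xi'}\xi$ is twice their Hamming distance, which exceeds $n/2$. This is a contradiction.
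\end{proof}

\end{document}
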